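# Rare Defectors in a Spatial Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the deterministic Prisoner's Dilemma on the square lattice, with four neighbors, simultaneous imitation of the best, and no switching on ties. Initially each agent defects independently with a small probability $q$. For all payoffs outside the chaotic region and three boundary segments, we determine the steady state on periodic lattices of side between $q^{-1/2-\varepsilon}$ and $q^{-3/4+\varepsilon}$. As $q\to0$, the final frequency of defectors is asymptotically $5q$, a constant times $\sqrt q$, or $1$. In the middle regime the defectors form thin cracks along a Gilbert tessellation. In the part of that regime with $T+3P>2R+2S$, which contains the classical payoffs, the cracks protect each cell from everything outside it. As a result, on the infinite lattice the probability that an agent *ever* defects is of order $\sqrt q$. Finally, if $T+P\le 2R$ and the payoffs lie outside the chaotic region, both actions persist on the infinite lattice for every $0<q<1$. This includes payoffs for which extinction of the cooperators had been predicted.

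## 1 Introduction

Defection prevails in a well-mixed one-shot Prisoner's Dilemma. On a lattice, cooperators can persist by forming clusters, as Nowak and May found in simulations [1, 2]. Comparing payoffs at the borders of clusters explains many of the observed transitions [3, 4].

Schweitzer, Behera and Mühlenbein [4] used such comparisons to divide the payoffs of the four-neighbor game into five regions. They describe a cooperative majority in region **A**, spatial chaos in **B**, and a minority of small cooperative clusters in **C**. For **D** and **E** they predict that a random start leads to extinction of the cooperators. Their random starts contain at least ten percent defectors. We ask what becomes of this diagram when the defectors are *rare*.

The case of exactly one defector has been examined before. Jiménez, Lugo, Cuesta and Sánchez [5] report that it grows into a cross with sawtooth edges when the cost-to-benefit ratio lies between $1/4$ and $1/2$. That cross is our starting point. Brewster and Nowak [6] proved that the front generated by one defector is fractal in a game with eight neighbors. For random starts, Aydogmus [7] mapped the chaotic phases of the four-neighbor game by simulations and local stability conditions. Rigorous results exist for imitation on a ring [8] and for related stochastic dynamics in continuous time [9]. We know of no theorem giving the long-run frequency of the present automaton in its coexistence regions.

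We show that the arms of different crosses stop each other and form a version of Gilbert's crack tessellation [10]. A rectangular version with two rays per seed has been used to approximate a neuronal cellular automaton [11]. Our tail estimate for the rays is of the same kind as those in [11, 12]. The main difficulty is that the game is not monotone, and that an infinite lattice contains every finite pattern somewhere. One rare pattern could conceivably destroy the whole mosaic in the long run. For a range of payoffs we exclude this by proving that each finished cell is sealed.

Sect. 2 defines the model and states the results. Sect. 3 analyzes the local configurations. Sect. 4 derives the steady state on periodic lattices, and Sect. 5 treats the infinite lattice and returns to the diagram of [4]. No step relies on simulation.

## 2 Model and results

### 2.1 The cellular automaton

Agents occupy the sites $z=(x,y)$ of $\mathbb Z^2$ or of an $L\times L$ torus. Let $N[z]$ consist of $z$ and its four neighbors, and let $s(z)$ be the number of cooperating neighbors of $z$. The payoffs satisfy $T>R>P\ge S$. A cooperator and a defector with $s$ cooperating neighbors earn, respectively,

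$$c_s=\frac{sR+(4-s)S}{4},\qquad d_s=\frac{sT+(4-s)P}{4}.$$

Both sequences increase, and $d_s>c_s$ for $s\ge1$. A cooperator next to a defector earns at most $c_3$.

In each generation $G$, all agents simultaneously adopt the action of the highest earner in $N[z]$. **If the best cooperator and the best defector tie, the agent keeps its action**, as in [7]. One update depends only on the sites within distance 2.

Initially each agent defects independently with probability $q$. We call the initial defectors *seeds* and denote their set by $\Sigma$. On the torus, $f(G)$ is the fraction of cooperators.

### 2.2 Payoff regimes and growing rays

We distinguish three regimes.

| Regime | Conditions | In terms of the payoffs |
|---|---|---|
| I | $d_3\le c_4$ | $3T+P\le4R$ |
| II | $d_3>c_4\ge d_2>c_3$ and $d_1\notin\{c_2,c_3\}$ | $3T+P>4R$, $\ \frac{3R+S}2<T+P\le2R$, $\ T+3P\notin\{2R+2S,\,3R+S\}$ |
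| III | $d_2>c_4$ | $T+P>2R$ |

They omit only the chaotic region **B**, where $d_3>c_4$ and $d_2<c_3$, its border $d_2=c_3$, and the two segments removed from regime II. In regime II put

$$\sigma=\min\{s:c_s>d_1\}\in\{2,3,4\},\qquad w=\begin{cases}7/3,&\sigma\le3,\\ 3,&\sigma=4.\end{cases}$$

Thus $\sigma\ge3$ means $T+3P>2R+2S$.

In the *ray model*, every seed emits four axis-parallel rays at time 0. They grow at unit speed, and a ray stops when it meets a point already covered by another ray. The state at a point $z$ at time $t$ depends only on the seeds within $\ell^1$-distance $t$ of $z$. The model is therefore well defined for a Poisson process of seeds.

Let $\lambda$ be the mean length of a ray from a seed added to a Poisson process of intensity 1. It is finite by the estimate in Sect. 4.1. A ray reaches length $t$ whenever a triangle of area $t^2$ in front of it is empty, so $\lambda\ge\sqrt\pi/2$.

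### 2.3 Statement of the results

Put $G_0=\lceil q^{-1/2}\log^3(1/q)\rceil$.

**Theorem 1.** *Fix payoffs in regime I, II or III, and fix $\varepsilon>0$. Let $q\to0$ on tori with $q^{-1/2-\varepsilon}\le L\le q^{-3/4+\varepsilon}$. With probability tending to 1, the configuration has period 1 or 2 from generation $G_0$ on, and for all $G\ge G_0$*

$$1-f(G)=\begin{cases}(5+o(1))\,q&\text{in regime I},\\ (4w\lambda+o(1))\sqrt q&\text{in regime II},\\ 1&\text{in regime III}.\end{cases}$$

**Theorem 2.** *Fix payoffs in regime II with $\sigma\ge3$. There is a constant $K$ such that on $\mathbb Z^2$*

$$\Pr(\text{the origin defects in some generation})\le K\sqrt q .$$

*Moreover, as $q\to0$,*

$$\Pr(\text{the origin defects in every generation }G\ge G_0)\ge(4w\lambda-o(1))\sqrt q .$$

**Theorem 3.** *Consider $\mathbb Z^2$ and any $0<q<1$.*

*(a) Suppose that $T+P\le2R$ and that the payoffs are not in region* **B**. *Then the origin cooperates in every generation with positive probability. It also defects in every generation with positive probability.*

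*(b) If $T+P>2R$ and $T+3P>3R+S$, the origin cooperates in generation $G$ with probability at most $4(1-q)^{G/4}$.*

## 3 Growth, collision and sealing of cracks

Throughout this section the payoffs are in regime II and the lattice is $\mathbb Z^2$.

### 3.1 Ranking of local configurations

Call a defector a *tip* if $s\ge3$ and an *anchor* if $s=2$. Call a cooperator a *core* if $s=4$. The next action of $z$ is given by the first line of this list that applies:

1. If $N[z]$ contains a tip, defect.
2. If $N[z]$ contains a core, cooperate.
3. If $N[z]$ contains an anchor, defect.
4. If $N[z]$ contains a cooperator with $s\ge\sigma$, cooperate.
5. Otherwise, defect.

The list also covers the tie $d_2=c_4$, since an agent that sees a core is already cooperating. Following [4], we call such an agent *backed*. If $\sigma=4$, no defector ever switches.

### 3.2 A single defector

The following lemma gives the exact form of the cross seen in [5].

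**Lemma 1.** *Starting from one seed at the origin, the defectors of generation $G$ are the sites with*

$$\min(|x|,|y|)\le1,\qquad |x|+|y|\le G,$$

*with the following changes. If $\sigma=4$ and $G\ge5$, the sites $(\pm2,\pm2)$ also defect. If $\sigma\le3$, the sites $(\pm j,\pm1)$ and $(\pm1,\pm j)$ cooperate whenever $j\equiv\sigma\pmod3$ and $\sigma\le j\le G-4$.*

We call these cooperating sites *notches*. Each arm has $w$ defectors per unit length.

```
...#..........
..###.........
.#####.##.###.
##############
.#####.##.###.
..###.........
...#..........
```
*Fig. 1. The center and eastern arm for $\sigma=3$, $G=10$. Defectors are marked #.*

*Proof.* The first three steps produce the diamonds of radius 1, 2 and 3. For $G\ge3$ we use induction and consider the eastern arm. Its only tip is $(G,0)$, which converts $(G+1,0)$ and $(G,\pm1)$.

All cooperators are backed, except possibly $(2,2)$ and its mirror images. That site is unbacked from generation 4 until it switches or the first notch opens. During this time it sees no anchor, and its neighbor $(3,2)$ has $s=3$. It therefore switches exactly when $\sigma=4$. This settles that case.

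Let $\sigma\le3$. The anchors are $(G-1,\pm1)$ and the three defectors around each notch. No axis site switches, since each is a tip, an anchor, or has $s=0$. The outer neighbor $(j,2)$ of a side site $(j,1)$ has $s=2$ for $j=2$ and $s=3$ for $j\ge3$. So the side site switches exactly when $\sigma\le j\le G-3$ and $j$ differs by at least 3 from every notch position. This gives the stated notches. ∎

### 3.3 Collision of two arms

Let a finished arm run along $y=0$, and let a second arm descend along $x=0$. Count time from the generation in which its tip is at $(0,4)$. Until then the arms do not interact, because in all earlier generations row 3 consists of cores.

For $\sigma\le3$, let the notches of the finished arm be at $x\equiv\nu\pmod 3$. By reflection we may take $\nu\in\{0,1\}$. Let the notches of the descending arm be at $y\equiv m\pmod3$, where $m\in\{6,7,8\}$ if $\nu=0$ and $m\in\{5,6,7\}$ if $\nu=1$. At time 0 its notches in rows $y\ge8$ are open.

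**Lemma 2.** *The descending arm stops. By time 6 the configuration is the corresponding pattern of Fig. 2, and nothing changes in $y\le0$. The patterns are stationary, except that the site marked* o *alternates when $\sigma=2$.*

```
y   σ = 4       ν=0, m=6    ν=0, m=7    ν=0, m=8
9   ...###...   ....#....   ...###...   ...###...
8   ...###...   ...###...   ...###...   ....#....
7   ...###...   ...###...   ....#....   ...###...
6   ...###...   ....#....   ...###...   ...###...
5   ...###...   ...###...   ...###...   ....#....
4   ...###...   ...###...   ....#....   ....#....
3   ....#....   ....#....   ....#....   ....#....
2   ...###...   ...###...   ...###...   ...###...
1   #########   #.#####.#   #.#####.#   #.#####.#
0   #########   #########   #########   #########

y   ν=1, m=5    ν=1, m=6    ν=1, m=7
9   ...###...   ....#....   ...###...
8   ....#....   ...###...   ...###...
7   ...###...   ...###...   ....#....
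6   ...###...   ....#....   ...###...
5   ....#....   ...###...   ...###...
4   ...###...   ...###...   ...##....
3   ...###...   ...##o...   ...###...
2   ....###..   ....###..   ....###..
1   ##.#####.   ##.#####.   ##.#####.
0   #########   #########   #########
```
*Fig. 2. The junctions, for $-4\le x\le4$. The site* o *defects when $\sigma=3$.*

*Proof.* We list all changes.

*Case $\sigma=4$.* In the first step the tip converts $(0,3)$ and $(\pm1,4)$, and the unbacked site $(0,2)$ also switches. No tip remains. In the second step the unbacked sites $(\pm1,2)$ switch.

For $\sigma\le3$, one of $(-1,2),(0,2),(1,2)$ lies above a notch and is a core at time 0. Hence $(0,2)$ is backed, and the arm makes two more steps as in Lemma 1. The first converts $(0,3),(\pm1,4)$ and opens the notches in row 7 if $m=7$. The second converts $(0,2),(\pm1,3)$ and opens those in row 6 if $m=6$. After that there is no tip.

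*Case $\nu=0$.* At time 1 the sites $(0,1)$ and $(\pm1,2)$ are unbacked and see the anchors $(\pm1,1)$. They too defect at time 2, when all cooperators are backed.

At time 2 the lowest anchors on the descending arm are $(\pm1,m-1)$. Line 4 therefore turns $(\pm1,y)$, $3\le y\le m-3$, into cooperators at time 3. If $\sigma=2$, it does the same to $(\pm1,2)$. These two sites are then unbacked and see the anchor $(0,2)$, so they defect again at time 4.

*Case $\nu=1$.* At time 2 the unbacked cooperators are $(1,1),(1,2),(2,2)$. Each sees an anchor and defects at time 3. In the same step the notches in row 5 open if $m=5$, which completes that pattern.

For $m\ge6$, the only defectors that can switch next are $(1,3)$, whose cooperating neighbor has $s=2$, and, if $m=7$, the site $(1,4)$, whose cooperating neighbor has $s=3$. For $\sigma=3$ this gives Fig. 2 by time 4. For $\sigma=2$ there are two possibilities.

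- If $m=6$, then $(1,3)$ cooperates at time 4. It is unbacked and sees the anchor $(1,4)$, so time 5 repeats time 3.
- If $m=7$, then $(1,3)$ and $(1,4)$ cooperate at time 4. Line 4 keeps $(1,3)$ and converts $(0,4)$. At time 5 both $(1,3)$ and $(0,4)$ are unbacked and see the anchor $(0,3)$, so they defect at time 6.

With o defecting, the final patterns contain no tip and all their cooperators are backed. Every defector other than o sees an anchor or has no cooperating neighbor with $s\ge2$. This proves the last assertion. ∎

### 3.4 The mosaic

Call a set of seeds *generic* if, for any two of them, the numbers $|\Delta x|$, $|\Delta y|$ and $\big||\Delta x|-|\Delta y|\big|$ all exceed 100. Every finite ray then ends in the interior of a perpendicular ray. The rays thus cut the plane into rectangles, possibly unbounded, whose closures we call *cells*. Each corner of a cell is a seed or the end of a ray.

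**Lemma 3.** *From a finite generic set of seeds, the automaton grows an arm along each ray of the ray model, with a junction of Lemma 2 at the end of each finite ray. All defectors stay within distance 2 of the rays. A ray of length $\ell$ and its junction are complete by generation $\ell+2$, and they contribute $w\ell+O(1)$ defectors.*

*Proof.* Call the intersection of a seed's row with a seed's column a *node*. Rays start and end only at nodes. Surround each node by a square of half-side 40. These squares are disjoint.

We use induction on time, checking the update locally. Away from the nodes, a site is within range of at most one arm, and Lemma 1 applies. The square around a seed meets only that seed's rays, so Lemma 1 applies there too.

At most two rays enter any other square. They are perpendicular, and their arrival times at the node differ by more than 100. The first arm has thus crossed the square and opened all its notches there before the second enters. By Lemma 2 the second arm stops at the node, just as its ray does, and the first is unchanged outside the junction. ∎

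### 3.5 Sealed cells

**Lemma 4.** *Let $\sigma\ge3$, and let $Q$ be a bounded cell of a finite generic set. Take any configuration that agrees on $Q$ with the final pattern of Lemma 3 and is arbitrary outside $Q$. In all later generations, the sites of $Q$ at distance at least 3 from its sides cooperate. The defectors of $Q$ at distance more than 20 from its corners keep defecting.*

*Proof.* Let $\Gamma$ be the set of cooperators in $Q$. Each is backed by a core whose whole neighborhood lies in $\Gamma$.

If $\sigma=4$, every defector adjacent to $\Gamma$ has two defecting neighbors in $Q$. Since defectors never switch, it can never become a tip. Hence $\Gamma$ cooperates forever.

Now let $\sigma=3$. A *$\Gamma$-anchor* is a defector with two neighbors in $\Gamma$. Let $\Delta$ consist of the defectors adjacent to $\Gamma$ or to a $\Gamma$-anchor. Then $\Delta\subset Q$. Consider three conditions:

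- (i) $\Gamma$ is a union of sets $N[z]$.
- (ii) Every site outside $\Gamma$ that is adjacent to $\Gamma$ has at least two neighbors in $\Delta$.
- (iii) Every site of $\Delta$ either sees a $\Gamma$-anchor belonging to $\Delta$, or is adjacent to a site of $\Gamma$ that has at least two neighbors in $\Delta$.

Suppose that $\Gamma$ cooperates and $\Delta$ defects. By (i) and (ii), each site of $\Gamma$ sees a core and no tip, so it keeps cooperating. A defector can switch only if it sees no tip or anchor and its unique cooperating neighbor has $s=3$. Thus each site satisfying (iii) keeps defecting. Neither conclusion depends on the other sites.

Condition (i) holds. The $\Gamma$-anchors satisfy (ii) and (iii), and the sites of $\Delta$ not adjacent to $\Gamma$ satisfy (iii) by definition. It remains to check the other defectors adjacent to $\Gamma$.

Along a side of $Q$, these are the axis sites next to notches. Each has its two axis neighbors in $\Delta$, and the notch has three neighbors in $\Delta$. The additional sites at corners are listed below, in the coordinates of Figs. 1 and 2.

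| Corner | $\Gamma$-anchors near it | Sites to check | Reason for (iii) |
|---|---|---|---|
| seed | $(2,1),(1,2)$ | none | |
| $\nu=0$ | $(2,1),(1,2),(1,m-2),(1,m-1)$ | $(0,y)$, $3\le y\le m-3$ | cooperator $(1,y)$, unless $m=8$, $y=4$ |
| $\nu=1$, left | $(-1,1),(-1,3),(-1,m-1)$ | $(0,2)$ | cooperator $(-1,2)$ |
| | | $(-1,y)$, $4\le y\le m-2$ | adjacent anchor |
| $\nu=1$, right, $m\le6$ | $(3,1),(2,2),(1,m-1)$ | $(1,3)$ | cooperator $(2,3)$ |
| | | $(1,4)$ if $m=6$ | adjacent anchor |
| $\nu=1$, right, $m=7$ | $(3,1),(2,2),(1,3),(1,5),(1,6)$ | $(0,4)$ | cooperator $(1,4)$ |

Each site in the third column has both vertical neighbors in $\Delta$, which gives (ii). So the only possible first change in $\Gamma\cup\Delta$ is a switch of $(0,4)$ at a corner with $\nu=0$, $m=8$. Consider the first generation in which such a site cooperates.

*Suppose that $(-1,3)$ and $(-1,5)$ both defect.* Add them to $\Delta$, and move $(0,4)$ to $\Gamma$. Now $(1,4)$ is a core, and $(0,3),(0,5)$ are $\Gamma$-anchors. The new boundary site $(-1,4)$ has two neighbors in $\Delta$. Conditions (i)–(iii) hold at this corner without exception.

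*Otherwise, one or both of $(0,3),(0,5)$ are tips.* In the next step they convert $(0,4)$ and, correspondingly, one or both of $(1,3),(1,5)$. No other site of $\Gamma\cup\Delta$ at this corner changes. Remove the converted sites from $\Gamma$ and recompute $\Delta$ near the corner. Each removed site is now a $\Gamma$-anchor, and it supplies (ii) and (iii) for its neighbor $(1,2)$ or $(1,6)$. The site $(1,4)$ is still backed by $(2,4)$ and has at least two neighbors in $\Delta$. Again (i)–(iii) hold without exception.

The corners are far apart, so these repairs do not interfere. Each occurs at most once and affects none of the sites named in the lemma. ∎

## 4 The steady state on a periodic lattice

### 4.1 Length of the rays

Assume that $q$ is small, put $n=\lceil q^{-1/2}\rceil$, and tile $\mathbb Z^2$ by $n\times n$ blocks. Call a block *good* if it contains exactly one seed and the eight surrounding blocks contain none. This has probability bounded below, uniformly in $q$.

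The rays of the seed in a good block span that block by time $n$, before any other ray can reach it. Therefore no other ray passes through a good block.

Let $\Lambda_k=[-100kn,100kn)^2$. Let $E_k$ be the event that every horizontal or vertical run of $k$ blocks in $\Lambda_k$ contains a good block. Taking every third block of a run gives at least $k/3$ independent trials, and there are $O(k^2)$ runs. Hence

$$\Pr(E_k^c)\le K_1e^{-\gamma k}\tag{1}$$

for absolute constants $K_1,\gamma>0$. The bound also holds conditionally on one or two prescribed sites being seeds, because this affects at most two trials in each run. The same argument applies to Poisson seeds.

Call the origin *$k$-regular* if $E_k$ holds and $\Sigma\cap\Lambda_k$ is generic. For other sites, translate this definition.

**Lemma 5.** *Let the origin be $k$-regular, and put $W=[-2kn,2kn]^2$. Up to generation $4kn$, the automaton agrees on $W$ with the one started from $\Sigma\cap\Lambda_k$. In the ray model of $\Sigma\cap\Lambda_k$, every cell containing the origin lies in $W$, and every ray meeting $[-3kn,3kn]^2$ has length at most $3kn$.*

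*Proof.* The first claim holds because influence travels at most two sites per generation. In each axis direction, the rays of a good block cross the axis within distance $(k+1)n$ of the origin, which bounds the cells. A ray violating the last claim would pass through $k$ consecutive blocks of $\Lambda_k$. ∎

For the proof of Theorem 1 take $k=\lceil\log^2(1/q)\rceil$. For small $q$ we have $4kn\le G_0$, and $\Lambda_{k+1}$ fits in the torus. Each site forms a non-generic pair with $O(kn)$ sites within distance $200kn$ in each coordinate. So the probability that some site is not $k$-regular is at most

$$K_1L^2e^{-\gamma k}+O(L^2kn\,q^2)=o(1).$$

Also $|\Sigma|=(1+o(1))qL^2$ with probability tending to 1. We may therefore assume this estimate and the regularity of all sites.

### 4.2 Isolated clusters (regime I)

Each seed converts its four neighbors. These earn $d_3>c_3$ and keep defecting. Every cooperator is then backed, and $c_4\ge d_3$, so nothing changes again. The number of defectors is $5|\Sigma|$.

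### 4.3 A mosaic of cracks (regime II)

By Lemmas 3 and 5, the configurations in generations $4kn-2$ and $4kn$ agree at every site. The period is therefore at most 2 from then on.

If $z$ is a $k$-regular seed, let $Y_z$ be the total length of its four rays, computed from the seeds in $z+\Lambda_k$. Otherwise put $Y_z=0$. These local computations are consistent, by the finite range of dependence of the ray model. By Lemma 3, the final number of defectors is

$$w\sum_zY_z+O(|\Sigma|).\tag{2}$$

Condition on $z$ being a seed and rescale lengths by $\sqrt q$. The other seeds converge locally in distribution to a Poisson process of intensity 1. In that limit, almost surely no two seeds share a row, column or diagonal. Ray lengths truncated at any fixed value are then continuous functions of the seeds. The site $z$ is $k$-regular with probability $1-o(1)$, and (1) gives a uniform exponential tail for $\sqrt q\,Y_z$. Removing the truncation and the conditioning, we obtain

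$$\mathbb E Y_z=(4\lambda+o(1))\sqrt q .$$

We have $Y_z\le12kn$, and $Y_z$ vanishes unless $z$ is a seed. Two of these variables are independent when a coordinate of their sites differs by more than $300kn$. Thus

$$\operatorname{Var}\sum_zY_z\le L^2\big(q+(601kn)^2q^2\big)(12kn)^2=O(L^2k^4).$$

The squared mean is of order $L^4q$, and $k^4/(L^2q)\to0$. Chebyshev's inequality and (2) give the claim.

### 4.4 Complete invasion (regime III)

Here $d_1=(d_0+d_2)/2>(S+R)/2=c_2$. We show that, from a finite generic set, the defectors of generation $t$ form the union of the $\ell^1$-balls of radius $t$ about the seeds. This is clear for $t\le1$. Assume it for some $t\ge1$, and let $z$ be a cooperator at distance $t+1$ from a seed $v$.

First let $z$ lie in the row or column of $v$, say $z=(0,1)$ and $v=(0,-t)$. Suppose that $(1,0)$ belonged to the ball of a seed $(x',y')$. That ball misses $z$, so $x'\ge1$, $y'\le0$ and $x'-y'\in\{t,t+1\}$. This contradicts genericity. Hence $(1,0)$ cooperates, and so does $(-1,0)$ by symmetry. The defector $(0,0)$ has $s=3$, so it stays and converts $z$.

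In every other case $z$ has at least two defecting neighbors. Thus all cooperators with $s=3$ are of the first kind. Since $d_1>c_2$, no defector switches.

For the second kind, say $z=(0,0)$, with $(-1,0)$ and $(0,-1)$ defecting. If either has $s\ge2$, it converts $z$. Otherwise $(-1,1)$ and $(1,-1)$ defect. Then $(0,1)$ cannot be a cooperator with $s=3$, because the first case would force $(-1,0)$ to cooperate. The same holds for $(1,0)$. So all cooperators in $N[z]$ earn at most $c_2$, and $z$ switches. This completes the induction.

Every $k$-regular site has a seed within distance $2kn$. By Lemma 5, the whole torus defects in generation $4kn$. Theorem 1 is proved. ∎

## 5 The infinite lattice

### 5.1 The square-root law for all times

*Proof of Theorem 2.* We may assume that $q$ is small. Suppose that, for some $k$, the origin is $k$-regular and no seed in $\Lambda_k$ has $|x|\le2$ or $|y|\le2$. By Lemmas 3 and 5, the origin cooperates up to generation $4kn$. It then lies in a finished cell, at distance at least 3 from the sides. By Lemma 4 it cooperates forever.

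By (1), there is almost surely a least $k\ge1$ for which $E_k$ holds. If the origin ever defects, the corresponding $\Lambda_k$ contains a seed within distance 2 of an axis or a non-generic pair of seeds. There are $O(kn)$ possible sites and $O((kn)^3)$ possible pairs. For $k\ge2$, the event $E_{k-1}$ must also fail. The conditional form of (1) now gives

$$\Pr(\text{the origin ever defects})\le K_2\sum_{k\ge1}\big(kn\,q+(kn)^3q^2\big)e^{-\gamma k}\le K\sqrt q .$$

For the lower bound take $k=\lceil\log^2(1/q)\rceil$. Let $A$ be the event that the origin is $k$-regular, defects in generation $4kn$, and is at distance more than 20 from all seeds and ray ends of $\Sigma\cap\Lambda_k$. On $A$ it defects from then on, by Lemma 4.

The event $A$ depends only on $\Lambda_{k+1}$, so it has the same probability on a torus as in Theorem 1. There its probability is the expected fraction of sites at which its translate holds. The distance condition excludes only $O(|\Sigma|)$ sites. By Sect. 4.3, $\Pr(A)\ge(4w\lambda-o(1))\sqrt q$. ∎

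### 5.2 Coexistence for every initial frequency

*Proof of Theorem 3(a).* It suffices to find a finite pattern that contains both actions and never changes, whatever surrounds it. The assumptions imply that $c_3\le d_2\le c_4$ or $d_3\le c_4$.

If $c_3\le d_2\le c_4$, let $N[(0,0)]$ cooperate. Let $(1,1),(2,0),(2,1)$ and their images under the symmetries of the square defect. Every defector adjacent to the five cooperators has $s\le2$, so the central core keeps all five cooperating. The site $(1,1)$ earns $d_2\ge c_3$, so it and its defecting neighbors stay. The site $(2,0)$ either earns $d_2$, or earns $d_1$ and sees only a cooperator earning $c_1$. It stays as well.

If $d_3\le c_4$, let $(3,0),(4,0),(3,2),(3,3)$ and their images defect. Let the other 33 sites with $|x|+|y|\le4$ cooperate. They are backed by the origin and the images of $(2,1)$. Each site adjacent to this set has a defecting neighbor in the pattern, so as a defector it earns at most $d_3$. Hence all 33 stay.

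The site $(3,0)$ earns $d_3>c_3$, so it and $(4,0)$ stay. The site $(3,2)$ either earns $d_3$, or earns $d_2$ and sees only cooperators earning $c_2$. So it stays. If $(3,2)$ or $(2,3)$ earns $d_3$, then $(3,3)$ stays. Otherwise $(4,2)$ and $(2,4)$ defect. Any cooperating neighbor of $(3,3)$ then earns at most $c_2<d_2$, and again $(3,3)$ stays. ∎

*Proof of Theorem 3(b).* Here $d_1>c_3$, so no defector switches. Also $d_2>c_4$, so a cooperator survives only if it is backed and has no defecting neighbor with $s\ge2$.

Let a rectangle cooperate in generation $t+1$. Then it also cooperates in generation $t$. At that time, each of the four segments of sites flanking it holds a single action, since a mixed segment would contain a defector with $s\ge2$. A corner of the rectangle is backed, so some flanking segment contains a cooperator. The rectangle therefore extends by a full row or column in generation $t$.

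Going back $G$ steps, a cooperator of generation $G$ lies in an initially cooperating rectangle whose side lengths sum to $G+2$. In one of four directions it thus starts a run of at least $G/4$ initial cooperators. This gives the bound. ∎

### 5.3 The phase diagram revisited

The table compares the regions of [4] with Theorem 1.

| $(R,S,T,P)$ | Region in [4] | Regime | Asymptotic frequency of defectors |
|---|---|---|---|
| $(3,0,3.5,0.5)$ | **A** | I | $5q$ |
| $(1,0,b,0)$, $\frac32<b<2$, as in [2] | **C** | II, $\sigma=2$ | $\frac{28}3\lambda\sqrt q$ |
| $(3,0,4.5,1)$ | **C** | II, $\sigma=3$ | $\frac{28}3\lambda\sqrt q$ |
| $(3,0,5,1)$, classical | border of **C** and **D** | II, $\sigma=3$ | $\frac{28}3\lambda\sqrt q$ |
| $(3,0,3.2,1.5)$ | **D** | I | $5q$ |
| $(3,0,3.5,2)$ | **D** | II, $\sigma=4$ | $12\lambda\sqrt q$ |
| $(3,0,5,2)$ | **D** | III | $1$ |

The cooperative minority found in region **C** thus depends on the initial frequency. With rare defectors, the same payoffs leave almost everyone cooperating. Region **D** meets all three regimes, and Theorem 3 rules out extinction on the infinite lattice throughout its part with $T+P\le2R$.

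At the classical payoffs the tie rule matters, because $d_2=c_4$. If ties went to the defectors, the automaton would be that of regime III, and Theorem 1 would give the extinction reported in [4]. The other rows do not depend on the tie rule.

## 6 Conclusion

Between the payoffs at which rare defectors stay confined and those at which they take over lies a third regime. There a lone defector spreads without bound, but sparse defectors obstruct one another. Each grows for about $q^{-1/2}$ generations, which gives a final frequency of order $\sqrt q$ on the tori of Theorem 1. For $\sigma\ge3$, the cracks also protect the cooperators they enclose, so the same order holds forever on the infinite lattice.

We have not treated the chaotic region **B**. On the infinite lattice, we have not proved an analogue of Theorem 2 for $\sigma=2$ or for regime I, a matching constant in its upper bound, or extinction in the part of regime III with $d_1\le c_3$. The case $\sigma=2$ needs a further idea, because two adjacent cooperators can then break through the thin part of a junction.
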